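# Replica Symmetry up to Reversal of Non-Random Domains at Almost Every Point of the Nishimori Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a structure theorem for the pure states of the $\pm J$ Ising model on the Nishimori line, for an arbitrary sequence of finite lattices and with no perturbation of the Hamiltonian. The couplings are independent, and their bias does not depend on the system size. After passing to a subsequence, the following holds at all but countably many points of the line, to any prescribed accuracy. The lattice splits into a bounded number of domains, chosen independently of the couplings, and the pure states that carry the Gibbs measure are obtained from the ferromagnetic state by reversing some of the domains. The magnetization and the overlap of each domain therefore have a non-random modulus. The domains are necessary, since there are connected lattices on which the overlap distribution is uniform along the whole line. One domain suffices on Cayley graphs of non-abelian finite simple groups, and on graphs of bounded degree without macroscopic bottlenecks.

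## Introduction

The Nishimori line is generally regarded as a place where replica symmetry breaking (RSB) cannot occur. The classical argument is due to Nishimori and Sherrington [1]. They proved that on any lattice the distribution $P_q$ of the overlap coincides there with the distribution $P_m$ of the magnetization, and they took it as known that $P_m$ is a pair of delta functions. The second step does depend on the lattice, as an elementary example below shows. This raises a question about the general case. If there can be many pure states on the Nishimori line, how are they related to one another?

The general rigorous results on replica symmetry that we know concern modified models. Montanari [2] obtained decay of correlations after revealing a small fraction of the spins. Barbier and Panchenko [3] proved concentration of all multioverlaps in site-exchangeable models, after adding weak side information and averaging over its strength. El Alaoui [4] studied the hypercubic lattice with additional long-range couplings. Such terms select a state or a pair of states, and so do not describe the other states of the original model.

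It is also known that any spin distribution can be decomposed into boundedly many nearly pure states [5, 6]. This holds equally in a glassy phase, and it gives no relation between the states. Models with correlated disorder [7, 8] indicate that the Nishimori identities alone will not provide one.

We show here that, for independent $\pm J$ couplings and almost every point of the line, the only source of multiplicity is the reversal of macroscopic domains whose positions do not depend on the sample. In particular, the local magnetizations have the same moduli in all states. No assumption is made on the dimension, the coordination number, the range of the interactions or the number of spins in an interaction. The method combines gauge theory with inequalities for the effect of adding a little disorder.

## Gauge theory with pinned spins

A lattice is a set $V$ of $N$ sites with a finite list of bonds $e\subset V$, which need not be pairs. Writing $S_e=\prod_{i\in e}S_i$, we consider

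$$H=-J\sum_e\tau_eS_e ,\qquad S_i=\pm1 .$$

The signs $\tau_e$ are independent and equal $+1$ with probability $p$. With $K=\beta J$, the Nishimori line [9] is

$$\tanh K=2p-1=:\theta ,\qquad 0<\theta<1 ,$$

and the Gibbs weight on it is proportional to $\prod_e(1+\theta\tau_eS_e)$. An array of independent signs with mean $\theta$ is said to have *bias* $\theta$.

Arrays are multiplied componentwise. For vectors indexed by sites we put $v\cdot w=N^{-1}\sum_iv_iw_i$ and $\|v\|^2=v\cdot v$, and $\mathbf 1$ is the all-plus vector. The symbol $\mathbb E$ averages over the couplings, the thermal replicas $S,S'$ and all auxiliary variables. The laws of $M=\mathbf 1\cdot S$ and $R=S\cdot S'$ are $P_m$ and $P_q$, which coincide on the line [1].

The gauge transform of $\tau$ by $\sigma$ is $\tau^\sigma_e=\tau_e\sigma_e$. The joint weight of $(\tau,S)$ is proportional to $\prod_e(1+\theta\tau_e)(1+\theta\tau_eS_e)/Z(\tau)$, where the partition function $Z$ is gauge invariant. This weight is unchanged by $\tau\to\tau^S$, so

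$$\tau^S\text{ has the same law as }\tau .\tag{1}$$

We label states by pinning, as in [2, 6]. Let $X=(x_1,\dots,x_k)$ be independent uniformly chosen sites. Let $m^S(\tau)$ be the vector of local magnetizations in the Gibbs measure conditioned to agree with $S$ on $X$, and put $u(\tau)=m^{\mathbf 1}(\tau)$. Gauge invariance gives

$$m^S(\tau)=S\,u(\tau^S).\tag{2}$$

In particular, the right-hand side depends on $S$ only through its restriction $S_X$.

We also use the Bayesian reading of the line [10]. Take $\sigma$ uniform and independent of $\tau$, and put $Y=\tau^\sigma$. Given $Y$, the law of $\sigma$ is the Gibbs measure with couplings $Y$. Hence

$$\sigma\,u(\tau)=\mathbb E[\sigma\mid Y,X,\sigma_X].\tag{3}$$

It follows that $\mathbb Eu_i=\mathbb Eu_i^2=:q_i$. If $q_{N,k}(\theta)=N^{-1}\sum_iq_i$, then $1-q_{N,k}(\theta)=\mathbb E\|\mathbf 1-u\|^2$ is the least mean square error of an estimate of $\sigma$ from $(Y,X,\sigma_X)$.

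Let $\xi$ be an independent array of bias $r\le1$. Let $u'$ be computed with parameter $r\theta$ and the first $k'\le k$ pins. Pythagoras' theorem for conditional expectations gives

$$\mathbb E\|u(\tau)-u'(\tau\xi)\|^2=q_{N,k}(\theta)-q_{N,k'}(r\theta).\tag{4}$$

Thus $q_{N,k}(\theta)$ is nondecreasing in $k$ and in $\theta$.

## Structure of the pure states

### Definitions and the main results

Consider any sequence of lattices with $N\to\infty$. By Helly's theorem we may pass to a subsequence along which $q_{N,k}(\theta)$ converges for every $k$ and $\theta$. We fix such a subsequence and set

$$q(\theta)=\lim_{k\to\infty}\lim_{N\to\infty}q_{N,k}(\theta).$$

We call $\theta$ *regular* if $q$ is continuous there. Since $q$ is monotone, all but countably many points are regular.

From now on $k=k_N$ tends to infinity so slowly that $q_{N,k}(\theta)$ and $q_{N,k^2}(\theta)$ both tend to $q(\theta)$ for every rational $\theta$. By monotonicity they then do so for every regular $\theta$.

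The vector $m^S$ describes the pure state containing $S$, and $u$ describes the ferromagnetic state. Indeed, for any non-random $w\in[-1,1]^V$,

$$\mathbb E\big(w\cdot(S-m^S)\big)^2\le\frac1k,\qquad \mathbb E\big(w\cdot(SS'-m^Sm^{S'})\big)^2\le\frac1k .\tag{5}$$

To see this, note that the sample means over $X$ estimate $w\cdot S$ and $w\cdot(SS')$ with mean square error at most $1/k$. The conditional expectations given $(\tau,X,S_X,S'_X)$ do at least as well. The pins only serve as labels, and $S,S'$ are always drawn from the unperturbed Gibbs measure.

For a partition of $V$ into *domains* $A_1,\dots,A_L$, some of which may be empty, put

$$M_\ell=\frac1N\sum_{i\in A_\ell}S_i,\qquad R_\ell=\frac1N\sum_{i\in A_\ell}S_iS_i',\qquad Q_\ell=\frac1N\sum_{i\in A_\ell}q_i .$$

**Theorem 1.** *Let $\theta$ be regular and $\eta>0$. There is an integer $L$ such that, for all large $N$, there are a non-random partition into $L$ domains and a sign vector $\epsilon^S$, depending on $(\tau,X,S)$ and constant on each domain, with*

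$$\mathbb E\|m^S-\epsilon^Su\|\le\eta ,\tag{6}$$

$$\mathbb E\sum_\ell|M_\ell-\epsilon^S_\ell Q_\ell|\le\eta,\qquad \mathbb E\sum_\ell|R_\ell-\epsilon^S_\ell\epsilon^{S'}_\ell Q_\ell|\le\eta .\tag{7}$$

Since $\eta$ is arbitrary, (6) implies $N^{-1}\sum_i\mathbb E(|m_i^S|-|u_i|)^2\to0$. Moreover, the set of sites on which two states differ in sign comes from a bounded list, fixed before the couplings are drawn. Both properties are contrary to the mean-field picture of RSB.

Part of the result can be stated without subsequences or pins. For one finite lattice, define

$$D_L(\theta)=\min\ \mathbb E\sum_{\ell=1}^L\Big(\big||M_\ell|-c_\ell\big|+\big||R_\ell|-c_\ell\big|\Big),$$

where the minimum is over non-random partitions and constants $c_\ell$.

**Corollary.** *As $L\to\infty$, $\int_0^1D_L(\theta)\,d\theta\to0$ uniformly over all finite lattices.*

Indeed, $D_L$ is at most $2$, is nonincreasing in $L$, and vanishes for $L\ge N$. If the corollary failed, there would be a sequence of lattices whose $n$th member has $\int D_n\ge c>0$, and hence $N>n$. Along a subsequence, (7) gives $D_n(\theta)\to0$ at every regular $\theta$. This contradicts dominated convergence.

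The number of domains must be allowed to grow as $\eta\to0$. Take complete graphs with $\lfloor2^{-\ell}n\rfloor$ sites, $1\le\ell\le\frac12\log_2n$, and join them in a row by paths of length $\lceil\log n\rceil$. In a complete graph with $n'$ sites, bound the Gibbs probability of a configuration by the square root of its weight relative to $\mathbf 1$. A configuration with $j$ minus spins then has mean probability at most $(1-\theta^2)^{j(n'-j)/2}$. So all the complete graphs are fully aligned with probability tending to one. The products of the end spins of the paths are independent, with means tending to zero. Hence $M$ converges in law to $\sum_{\ell\ge1}\pm2^{-\ell}$ with independent fair signs. On these connected lattices, $P_m=P_q$ tends to the uniform distribution on $[-1,1]$ for every $\theta$.

For pair interactions of bounded degree, a domain wall can cut only a small fraction of the magnetized bonds.

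**Theorem 2.** *Suppose that all bonds are pairs, that the degrees are at most $d$, and that $\theta$ is regular. There is $C=C(d,\theta)$ with the following property. If $\delta>0$ and the non-random sign vectors $t=t_N$ satisfy*

$$\frac1N\sum_{e=\{i,j\}:\ t_i\ne t_j}(q_i+q_j)\ge C\delta ,\tag{8}$$

*then $\mathbb P(\|m^S-tu\|\le\delta)\to0$.*

Symmetry or good connectivity leaves a single domain.

**Theorem 3.** *At every regular $\theta$, both $|M|$ and $|R|$ tend to $q(\theta)$ in probability in each of the following cases.*

*(i) The lattice is invariant under a transitive permutation group, and the least dimension $d_N$ of a nonzero invariant space of mean-zero real functions on $V$ tends to infinity.*

*(ii) All bonds are pairs and the degrees are bounded. Moreover, for every $\alpha>0$ there is $c>0$ such that, for large $N$, every set with between $\alpha N$ and $(1-\alpha)N$ sites has at least $cN$ boundary bonds.*

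Case (i) includes Cayley graphs of non-abelian finite simple groups with arbitrary generating sets, since the least dimension of a nontrivial representation of such a group diverges with its order [11]. For pair interactions, the conclusion is $P_m=P_q\to\frac12(\delta_q+\delta_{-q})$, the form proposed in [1]. Its counterpart in percolation is the uniqueness of the giant cluster [12, 13].

### Proof of the structure theorem

The proof of Theorem 1 has three parts. Lemmas 1–4 show that a small change of the couplings changes $u$ little, with probability tending to one. Lemma 5 deduces that two states differ only by signs. Lemma 6 shows that these signs carry little entropy.

We begin with a form of reverse hypercontractivity [14], and include a short proof.

**Lemma 1.** *Let $(y_e,y'_e)$ be independent pairs of signs, whose laws belong to a fixed finite set of laws with full support on $\{\pm1\}^2$. There is $C$, depending only on this set, such that for all $f,g$ with values in $[0,1]$,*

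$$\mathbb E[f(y)g(y')]\ge\big(\mathbb Ef(y)\,\mathbb Eg(y')\big)^C .$$

*Consequently, if $\mathbb Ef(y)\ge\alpha$, then $\mathbb E[f(y)\mid y']\ge(\alpha\kappa)^C$ except with probability at most $\kappa$.*

*Proof.* Let $D(\nu)$ denote the relative entropy of $\nu$ with respect to the corresponding original law. First consider one pair, with law $P$. Take marginals $\nu,\nu'$ at total variation distances $\delta,\delta'$ from those of $P$. Changing one coordinate at a time gives a coupling $\pi$ of $\nu,\nu'$ within distance $\delta+\delta'$ of $P$. The $\chi^2$ bound and Pinsker's inequality give

$$D(\pi)\le\frac{4(\delta+\delta')^2}{\min P}\le C'\big(D(\nu)+D(\nu')\big).$$

For arrays, couple the successive conditional laws of $\nu$ and $\nu'$ in this way. By the chain rule, the bound on $D(\pi)$ holds with the same $C'$.

Now let $\nu,\nu'$ have densities $f/\mathbb Ef$ and $g/\mathbb Eg$. Then $D(\nu)\le-\log\mathbb Ef$ and $\mathbb E_\nu\log f\ge\log\mathbb Ef$, and likewise for $g$. The Gibbs variational principle gives

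$$\log\mathbb E[fg]\ge\mathbb E_\nu\log f+\mathbb E_{\nu'}\log g-D(\pi)\ge(1+C')(\log\mathbb Ef+\log\mathbb Eg).$$

For the last assertion, take $g$ to be the indicator of the exceptional event. ∎

The next lemma says that the optimal error cannot be beaten even with a small fixed probability. Reverse hypercontractivity was used for converses of this kind in coding theory in [15]. Below, $\omega$ denotes auxiliary randomness independent of the couplings.

**Lemma 2.** *Let $\tau$ have regular bias $\theta$. Let $w(\tau,\omega)\in[-1,1]^V$ be such that, for each $(\tau,\omega)$, the vector $\sigma\,w(\tau^\sigma,\omega)$ takes at most $2^k$ values as $\sigma$ varies. Then for every $\delta>0$,*

$$\mathbb P\big(\|\mathbf 1-w\|^2\le1-q(\theta)-\delta\big)\to0 .$$

*Proof.* Suppose that the probability is at least $\alpha>0$ along a subsequence. Choose a regular $\theta'>\theta$ with $q(\theta')\le q(\theta)+\delta/2$. Let $\tau'$ have bias $\theta'$, and put $Y=(\tau')^\sigma$ with $\sigma$ uniform. Take independent arrays $\xi^1,\dots,\xi^n$ of bias $\theta/\theta'$ and independent copies $\omega^1,\dots,\omega^n$ of $\omega$.

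The trials $(\tau'\xi^j,\omega^j)$ are independent given $\tau'$. By Lemma 1 we can fix $n$, independently of $N$, so that with probability at least $1-\delta/16$ some $j$ satisfies

$$\|\mathbf 1-w(\tau'\xi^j,\omega^j)\|^2\le1-q(\theta)-\delta .$$

An observer of $Y$ can form the list $\mathcal L$ of all vectors $\sigma'w((Y\xi^j)^{\sigma'},\omega^j)$, where $\sigma'$ and $j$ vary. It has at most $n2^k$ members, and it contains every $\sigma\,w(\tau'\xi^j,\omega^j)$. Since squared distances are at most $4$,

$$\mathbb E\min_{v\in\mathcal L}\|\sigma-v\|^2\le1-q(\theta)-\tfrac34\delta\le1-q(\theta')-\tfrac14\delta .$$

Reveal $\sigma$ at $k^2$ new random sites, and choose the member of $\mathcal L$ with the least square error on these sites. By Hoeffding's inequality, its mean error exceeds the left-hand side by $O(\sqrt{k+\log n}/k)=o(1)$. But no such estimate has mean error below $1-q_{N,k^2}(\theta')$, which tends to $1-q(\theta')$. ∎

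By (2), the lemma applies to $w=u$. The variable $\|\mathbf 1-u\|^2$ is bounded and its mean tends to $1-q(\theta)$. Therefore

$$\|\mathbf 1-u\|^2\to1-q(\theta)\quad\text{in probability}.\tag{9}$$

Call $(\tau,\tilde\tau)$ a *$\gamma$-close pair* of bias $\theta$ if the pairs $(\tau_e,\tilde\tau_e)$ are independent with a common law not depending on $N$, both entries have mean $\theta$, and the entries differ with probability at most $\gamma$. Call a sequence of functions $\psi(\tau,\omega)\in[-1,1]^V$ *stable* at bias $\theta$ if, for every $\delta>0$, there is $\gamma>0$ such that

$$\mathbb P\big(\|\psi(\tau,\omega)-\psi(\tilde\tau,\omega)\|>\delta\big)\to0$$

for every $\gamma$-close pair. The probability must vanish as $N\to\infty$ with $\gamma$ fixed, which is much stronger than the mean square bound (4). Products of stable functions are stable. We often omit $\omega$ from the notation.

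**Lemma 3.** *If $\theta$ is regular, then $u$ is stable at bias $\theta$.*

*Proof.* Choose a regular $\theta'>\theta$ with $4(q(\theta')-q(\theta))<\delta^2$, and put $\gamma=1-\theta/\theta'$. Two signs of mean $1-\gamma$ can be coupled to differ with any probability in $[0,\gamma]$. The law of two signs is determined by their means and their probability of differing. Hence every $\gamma$-close pair can be realized as $(\tau,\tilde\tau)=(\tau'\xi,\tau'\tilde\xi)$, where $\tau'$ has bias $\theta'$ and is independent of $(\xi,\tilde\xi)$.

By (2), the midpoint $w=\frac12(u(\tau'\xi)+u(\tau'\tilde\xi))$ satisfies the hypothesis of Lemma 2 at bias $\theta'$, with $\omega=(X,\xi,\tilde\xi)$. The parallelogram law gives

$$\|u(\tau)-u(\tilde\tau)\|^2=2\|\mathbf 1-u(\tau)\|^2+2\|\mathbf 1-u(\tilde\tau)\|^2-4\|\mathbf 1-w\|^2 .$$

By (9) and Lemma 2, this is at most $4(q(\theta')-q(\theta))+o(1)$ with probability tending to one. ∎

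A *$\rho$-copy* $\hat\tau$ of $\tau$ keeps each $\tau_e$ with probability $\rho$, and otherwise redraws it with the same bias. Put $T_\rho\psi(\tau,\omega)=\mathbb E[\psi(\hat\tau,\omega)\mid\tau,\omega]$.

**Lemma 4.** *Let $\psi$ be stable.*

*(a) If $0\le\rho<1$ and $v=v(\tau,\omega)$ has $\|v\|\le2$, then $v\cdot\big(\psi(\hat\tau)-T_\rho\psi(\tau)\big)\to0$ in probability.*

*(b) If $0<\rho<1$, then $\lim_{n\to\infty}\limsup_{N\to\infty}\mathbb E\|(1-T_\rho)^n\psi\|^2=0$.*

*Proof.* Fix $\delta$ and take $\gamma<1$ from the definition of stability.

(a) Obtain $\hat\tau'$ from $\hat\tau$ by redrawing each entry, with probability $\gamma$, from its conditional law given $\tau$. Then $(\hat\tau,\hat\tau')$ is a $\gamma$-close pair. So $F=v\cdot\psi(\hat\tau)$ and $F'=v\cdot\psi(\hat\tau')$ satisfy $\mathbb P(|F-F'|>2\delta)\to0$.

Given $(\tau,\omega)$, the pairs $(\hat\tau_e,\hat\tau'_e)$ are independent, and each has one of two laws with full support. Let $f_-\le f_+$ be conditional quantiles of $F$ of orders $\alpha$ and $1-\alpha$. By Lemma 1, the event $\{F\le f_-,\ F'\ge f_+\}$ has conditional probability at least $\alpha^{2C}$. Hence $f_+-f_-\le2\delta$ with probability tending to one. Since $|F|\le2$,

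$$\limsup_N\mathbb E\big|F-\mathbb E[F\mid\tau,\omega]\big|\le2\delta+16\alpha .$$

Both $\delta$ and $\alpha$ are arbitrary.

(b) Expand $\psi$ in the orthogonal products of the variables $\tau_e-\theta$. Let $W_j$ be the mean squared norm of the part of degree $j$, so that $\sum_jW_j\le1$. The operator $T_\rho$ multiplies this part by $\rho^j$. Stability, applied to a $(1-\gamma)$-copy, gives

$$2\sum_j\big(1-(1-\gamma)^j\big)W_j\le\delta^2+o(1).$$

Choose $j_0$ with $(1-\gamma)^{j_0}\le\frac12$. Then $\mathbb E\|(1-T_\rho)^n\psi\|^2\le(1-\rho^{j_0})^{2n}+\delta^2+o(1)$. ∎

The choice of pins does not matter. If $X'$ is an independent copy of $X$, comparison with the system pinned on both, using (4), gives

$$\mathbb E\|u_X-u_{X'}\|^2\le4\big(q_{N,2k}(\theta)-q_{N,k}(\theta)\big)\to0 .\tag{10}$$

By (1) and (2), the same holds for $m^S$. Lemma 4(a) with $\rho=0$ gives concentration conditionally on $X$, and (10) removes the conditioning. Thus, at regular $\theta$ and for any non-random sets $A=A_N$,

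$$\frac1N\sum_{i\in A}(u_i-q_i)\to0,\qquad\frac1N\sum_{i\in A}(u_i^2-q_i)\to0\qquad\text{in probability}.\tag{11}$$

We now compare two states. Let $\theta$ be regular, and take $r<1$ such that $r^3\theta$ is regular. Draw $\tau$ with bias $\theta$, and draw $S$ from its Gibbs measure. Add disorder in three stages, using independent arrays $\xi_1,\xi_2,\xi_3$ of bias $r$:

$$\tau_1=\tau\xi_1,\qquad\tau_2=\tau_1\xi_2,\qquad\tau_3=\tau_2\xi_3 .$$

Let $\bar u$ be the function $u$ computed with parameter $r^3\theta$, and set

$$a=\bar u(\tau_3),\qquad b=S\,\bar u(\tau_3^S).$$

Let $a^0,b^0$ be the same vectors computed with only the first $k_0$ pins, where $k_0$ does not depend on $N$. By (1), (2) and (4),

$$\mathbb E\|a-u(\tau)\|^2=\mathbb E\|b-m^S(\tau)\|^2\to q(\theta)-q(r^3\theta),\tag{12}$$

$$\lim_{k_0\to\infty}\lim_{N\to\infty}\big(\mathbb E\|a-a^0\|^2+\mathbb E\|b-b^0\|^2\big)=0 .\tag{13}$$

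**Lemma 5.** *There is a sign vector $s$, depending only on $(\tau,S,\xi_1,X)$, such that $\mathbb E\|b-sa\|^2\to0$.*

*Proof.* The main point is that a single array can be a noisy copy of both $\tau_1$ and $\tau_1^S$. Let $\tau^\circ$ be a new independent array of bias $\theta$, and put $\hat\tau^{(1)}=\tau^\circ\xi_1$. Corresponding entries of $\tau_1$ and $\hat\tau^{(1)}$ have mean $r\theta$, and their product has mean $\theta^2$. So $\hat\tau^{(1)}$ is a $\rho$-copy of $\tau_1$, with

$$\rho=\frac{\theta^2(1-r^2)}{1-r^2\theta^2}\in(0,1).$$

By (1), it is also a $\rho$-copy of $\tau_1^S=\tau^S\xi_1$. Let $\hat\tau^{(j+1)}$ be a $\rho$-copy of $\hat\tau^{(j)}$, made with new randomness. Then $\hat\tau^{(j)}$ is a $\rho^j$-copy of both $\tau_1$ and $\tau_1^S$.

Put $\zeta=\xi_2\xi_3$, let $\zeta'$ be an independent copy of it, and set

$$\omega=(X,\zeta,\zeta'),\qquad\psi(\tau_1,\omega)=\bar u(\tau_1\zeta)\,\bar u(\tau_1\zeta').$$

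Multiplying both members of a $\gamma$-close pair by $\zeta$ gives a $\gamma$-close pair. So $\psi$ is stable at bias $r\theta$, by Lemma 3. Writing $a',b'$ for the vectors built with $\zeta'$, we define

$$\Delta=\psi(\tau_1)-\psi(\tau_1^S)=aa'-bb' .$$

We claim that $\mathbb E\|\Delta\|^2\to0$.

Let $\psi^0$ and $\Delta^0$ be the versions with $k_0$ pins. By (2), the set $B$ of all differences $\psi^0(\tau_1^\sigma)-\psi^0(\tau_1^{\sigma'})$ has at most $4^{k_0}$ members. It contains $\Delta^0$, and it depends only on $\omega$ and the gauge orbit of $\tau_1$. We may therefore apply Lemma 4(a) to every member of $B$, starting either from $\tau_1$ or from $\tau_1^S$. For each fixed $j\ge1$, and simultaneously for all $v\in B$, this gives

$$v\cdot T_\rho^j\psi(\tau_1)=v\cdot\psi(\hat\tau^{(j)})+o(1)=v\cdot T_\rho^j\psi(\tau_1^S)+o(1)$$

in probability. We take $v=\Delta^0$.

The operator $1-(1-T_\rho)^n$ is a linear combination of $T_\rho,\dots,T_\rho^n$. Since $\|\Delta^0\|\le2$ and $\tau_1^S$ has the law of $\tau_1$, it follows that

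$$\limsup_N\mathbb E|\Delta^0\cdot\Delta|\le4\limsup_N\mathbb E\|(1-T_\rho)^n\psi\| .$$

Letting $n\to\infty$ in Lemma 4(b) shows that the left-hand side is zero. Now $\|\Delta\|^2\le|\Delta^0\cdot\Delta|+2\|\Delta-\Delta^0\|$, so (13) proves the claim.

Finally, condition on $(\tau,S,\xi_1,X)$. Then $(a',b')$ is an independent copy of $(a,b)$. Let $f_i,g_i,h_i$ be the conditional means of $a_i^2,b_i^2,a_ib_i$, and put $s_i=\operatorname{sign}h_i$, with $\operatorname{sign}0=1$. The conditional mean of $\Delta_i^2$ is $f_i^2+g_i^2-2h_i^2$. That of $(b_i-s_ia_i)^2$ is $f_i+g_i-2|h_i|$. The lemma now follows from the claim, Jensen's inequality and

$$(f_i+g_i-2|h_i|)^2\le(f_i+g_i)^2-4h_i^2\le2(f_i^2+g_i^2-2h_i^2).\qquad∎$$

The signs $s$ could still depend on the sample in a complicated way. However, they were fixed before $\xi_2$ was drawn, and we shall see that they can be recovered from $\tau_2$ and finitely many bits. This is possible only if they have little entropy.

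**Lemma 6.** *For every $\alpha>0$ there are an integer $n$ and a list $\mathcal T$ of at most $2^n$ sign vectors, depending only on $X$ and on independent auxiliary randomness, such that for large $N$*

$$\mathbb E\min_{t\in\mathcal T}\|b-ta\|\le4\sqrt\alpha .$$

*Proof.* Let $U=\{i:\mathbb E[a_i^2\mid X]\ge\alpha\}$. Define $s^*_i=s_i$ on $U$ and $s^*_i=1$ elsewhere. By Lemma 5,

$$\mathbb E\|b-s^*a\|\le2\sqrt\alpha+o(1).\tag{14}$$

Write $\mathbb E_3$ for the average over $\xi_3$ alone. Put $\hat s_i=\operatorname{sign}\mathbb E_3[a_ib_i^0]$ on $U$ and $\hat s_i=1$ elsewhere. By (2), $\hat s$ is a function of $X$, $\tau_2$ and $k_0$ spins of $S$.

If $\hat s_i\ne s^*_i$, then $i\in U$ and $s_i\mathbb E_3[a_ib^0_i]\le0$, so

$$\mathbb E_3|b_i^0-s_ia_i|\ge\mathbb E_3a_i^2 .$$

Apply Lemma 1 to $(\tau_3,\tau_2)$, conditionally on $X$. For $i\in U$, the right-hand side is at least $(\alpha\kappa)^C$ except with probability $\kappa$. The mean fraction of sites with $\hat s_i\ne s_i^*$ is therefore at most

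$$\kappa+(\alpha\kappa)^{-C}\,\mathbb E\|b^0-sa\| .\tag{15}$$

Choose $\kappa<\frac14$ with $h_2(2\kappa)\le(1-r)\alpha/2$, where $h_2$ is the binary entropy in bits. By (13) and Lemma 5, we can choose $k_0$ so that (15) is at most $2\kappa$ for large $N$. Then choose $n$ with $k_0/n\le(1-r)\alpha/2$.

Take new independent uniform sites $z_1,\dots,z_n$, and let $\Sigma=(s^*_{z_1},\dots,s^*_{z_n})$. All entropies and mutual informations below are conditional on $X$ and these sites. We can describe $\Sigma$ by giving the $k_0$ spins and the errors of $\hat s$. Hence

$$\operatorname{Ent}(\Sigma\mid\tau_2)\le k_0+n\,h_2(2\kappa)\le(1-r)\alpha n .\tag{16}$$

Next we use a standard strong data processing argument [16]. The array $\tau_2$ can be generated by keeping $\tau_1$ on an independent random set $G$ of bonds, which contains each bond with probability $r$, and tossing fair coins elsewhere. Order the bonds, and write $y=\tau_1$. The entries of $y$ are independent, so conditioning on more of them can only increase $I(\Sigma;y_e\mid\cdot)$. The chain rule gives

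$$I(\Sigma;\tau_2)\le\mathbb E_G\,I(\Sigma;y_G)\le\mathbb E_G\sum_{e\in G}I(\Sigma;y_e\mid y_{<e})=r\,I(\Sigma;y)\le r\operatorname{Ent}(\Sigma).$$

Together with (16), this gives $\operatorname{Ent}(\Sigma)\le\alpha n$.

By the chain rule, for some $j<n$ the entropy of $s^*_{z_{j+1}}$ given $s^*_{z_1},\dots,s^*_{z_j}$ is at most $\alpha$. For each site $i$, let $t_i$ be the more probable value of $s_i^*$ given $X$, the sites $z_1,\dots,z_j$ and these $j$ signs. Since $h_2(x)\ge2\min(x,1-x)$, the mean fraction of errors is at most $\alpha/2$. Thus $\mathbb E\|s^*-t\|^2\le2\alpha$. As the $j$ signs vary, $t$ runs through a list of at most $2^n$ vectors. The lemma follows from (14). ∎

*Proof of Theorem 1.* Given $\alpha$, choose $r<1$ such that $r^3\theta$ is regular and $q(\theta)-q(r^3\theta)\le\alpha$. Lemma 6 and (12) give

$$\mathbb E\min_{t\in\mathcal T}\|m^S-tu\|\le6\sqrt\alpha+o(1).$$

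By (10), we may compute $m^S$ and $u$ here with new pins, independent of those used to construct $\mathcal T$. The list is then independent of $(m^S,u)$, so we can fix one realization for which the bound holds.

Put two sites in the same domain if every $t\in\mathcal T$ takes the same value at both. This gives at most $L=2^{2^n}$ non-random domains. Let $\epsilon^S$ be the minimizing $t$. By (5) and (11),

$$\mathbb E\sum_\ell|M_\ell-\epsilon^S_\ell Q_\ell|\le\mathbb E\|m^S-\epsilon^Su\|+o(1),$$

$$\mathbb E\sum_\ell|R_\ell-\epsilon^S_\ell\epsilon^{S'}_\ell Q_\ell|\le2\,\mathbb E\|m^S-\epsilon^Su\|+o(1).$$

Taking $12\sqrt\alpha<\eta$ proves (6) and (7). ∎

### Proof of the results on domains

*Proof of Theorem 2.* Fix a bond $e=\{i,j\}$ and use the Bayesian picture (3). Let $\mu_i,\mu_j,\mu_e$ be the conditional means of $\sigma_i,\sigma_j,\sigma_i\sigma_j$ given the pins and all entries of $Y$ except $Y_e$. Then $Y_e=\pm1$ with conditional probability $(1\pm\theta\mu_e)/2$, and

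$$\sigma_iu_i=\frac{\mu_i+\theta Y_e\mu_j}{1+\theta Y_e\mu_e}.$$

Averaging over $Y_e$ gives

$$q_i=\frac12\,\mathbb E\sum_\pm\frac{(\mu_i\pm\theta\mu_j)^2}{1\pm\theta\mu_e},\qquad \mathbb E[\tau_eu_iu_j]=\theta\,\mathbb E\,\frac{\mu_i^2+\mu_j^2-(1+\theta^2)\mu_i\mu_j\mu_e}{1-\theta^2\mu_e^2}.$$

The last numerator is at least $\frac12(1-\theta^2)(\mu_i^2+\mu_j^2)$. Hence, up to positive factors bounded above and below in terms of $\theta$,

$$q_i\asymp q_j\asymp\mathbb E[\tau_eu_iu_j]\asymp\mathbb E(\mu_i^2+\mu_j^2).\tag{17}$$

Let $g(\tau)=N^{-1}\sum\tau_eu_iu_j$, where the sum is over bonds with $t_i\ne t_j$. For a suitable $C$, (8) and (17) give $\mathbb Eg\ge d\delta$.

Let $\psi_i$ be $1/d$ times the sum of $\tau_eu_iu_j$ over those of these bonds that contain $i$. This function is stable, because $u$ is stable and a $\gamma$-close pair differs on at most $\gamma dN$ bonds with probability tending to one. Since $g=\frac d2\,\mathbf 1\cdot\psi$, the argument for (11) gives $g(\tau)-\mathbb Eg\to0$ in probability. By (1), the same holds for $g(\tau^S)$. Thus $g(\tau)+g(\tau^S)>d\delta$ with probability tending to one.

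On the other hand, (2) gives $g(\tau^S)=N^{-1}\sum\tau_em_i^Sm_j^S$. If $\|m^S-tu\|\le\delta$, this differs from $-g(\tau)$ by at most $d\delta$. That event therefore has vanishing probability. ∎

*Proof of Theorem 3.* Since $P_m=P_q$, it suffices to treat $M$.

(i) The matrix $\mathbb E[S_iS_j]$ is positive semidefinite, has trace $N$, and commutes with the group. Its eigenvalues on mean-zero functions have multiplicity at least $d_N$, so they are at most $N/d_N$. Consequently

$$\mathbb E\Big(M_\ell-\frac{|A_\ell|}N M\Big)^2\le\frac1{d_N}\to0$$

for every domain, and $\sum_\ell|M_\ell|-|M|\to0$ in probability. Since $\sum_\ell Q_\ell\to q(\theta)$, (7) gives $\limsup_N\mathbb E\big||M|-q(\theta)\big|\le\eta$ for every $\eta$.

(ii) If $q(\theta)=0$, the claim follows from (7). Otherwise, a fraction of the sites bounded away from zero has $q_i\ge q(\theta)/2$. By the expansion hypothesis, all but an arbitrarily small fraction of the sites lie within bounded distance of these. By (17), $q_i$ is bounded below on all such sites.

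It follows that for each $\alpha>0$ there is $\delta\in(0,\alpha]$ such that, for large $N$, every sign vector with at least $\alpha N$ entries of each sign satisfies (8). Apply Theorem 1 with $\eta=\alpha\delta$. With probability at least $1-\alpha$ we have $\|m^S-\epsilon^Su\|\le\delta$. The vector $\epsilon^S$ has at most $2^L$ possible values, all non-random. By Theorem 2, those satisfying (8) contribute a vanishing probability to this event. Hence, with probability at least $1-\alpha-o(1)$,

$$\min_\pm\|m^S\mp u\|\le\alpha+2\sqrt\alpha .$$

Since $\alpha$ is arbitrary, (5) and (11) give $|M|\to q(\theta)$. ∎

## Conclusion

The distribution of the spin glass order parameter on the Nishimori line need not consist of two delta functions. We have proved that, on any sequence of lattices and at every regular point, any departure from this form is due to the reversal of non-random domains. To any accuracy, $P_m=P_q$ is the law of a finite sum $\sum_\ell\epsilon_\ell Q_\ell$ with random signs and non-random amplitudes.

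The argument gives no information at the countably many points where $q(\theta)$ may jump. It also does not cover couplings that weaken as the system grows, as in the Sherrington–Kirkpatrick scaling, because the correlation $\rho$ in Lemma 5 then vanishes. We have not decided whether a single domain suffices on every connected vertex-transitive graph of bounded degree, as the percolation theorem of [13] would suggest.
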